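# Vanishing Viscosity Selects the Solution in Hamilton–Jacobi Operator Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

HJ-Prox replaces a proximal operator by a Gibbs average with smoothing parameter $\delta$. At a fixed step size, splitting methods built on it are known to converge when $\sum\sqrt{\delta_k}<\infty$. We ask what they compute when $\delta_k$ vanishes more slowly. We show that $\sum\delta_k<\infty$ is necessary and sufficient for convergence on all finite-valued convex problems. Beyond this threshold, on structured problems, the smoothing errors accumulate and choose a solution. The multiplier converges to a Santaló-type center of the dual solution set. For the nondegenerate sparse group LASSO, the primal iterates converge to the minimizer of an explicit barrier that depends on the step size and group sizes. For polyhedral regularizers, every vanishing schedule converges, and we determine the closure of the set of possible limits.

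## 1. Introduction

Di, Chi and Wu Fung (2026) place the derivative-free HJ-Prox inside standard splitting algorithms. They treat it as a proximal operator with error $O(\sqrt{\delta_k})$, and at a fixed step size they require these errors to be summable. However, their Appendix H reports good results for schedules as slow as $\delta_k\sim1/k$.

Errors that are not summable can move the iterates a macroscopic distance along the solution set. Do the iterates still converge, and to which solution? The question matters even when the minimizer is unique, because two nonsmooth terms often leave the multiplier undetermined.

### 1.1 Contributions

Our results cover the proximal point method (PPM), proximal gradient descent (PGD), Douglas–Rachford splitting (DRS) and Davis–Yin splitting (DYS).

- We replace $\sum\sqrt{\delta_k}<\infty$ by $\sum\delta_k<\infty$, and give a planar counterexample for every other vanishing schedule.
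- When $\sum\delta_k=\infty$, we identify the limiting multiplier for sums of smooth, polyhedral and Euclidean-norm terms, with no nondegeneracy assumption. We also identify the limiting minimizer for the sparse group LASSO under strict complementarity.
- For polyhedral regularizers, we prove convergence whenever $\delta_k\to0$ and characterize the limits.
- With logarithmic schedules, the unmodified Monte Carlo algorithms converge almost surely to exact solutions using polynomial batches.

## 2. Background

Fix $t>0$. For a convex $\phi:\mathbb R^n\to\mathbb R$ and $\delta>0$, let

$$Z^\delta_\phi(z)=\int\exp\Big(-\frac{\phi(y)+\|y-z\|^2/2t}{\delta}\Big)dy,$$

and let $Y$ have the normalized integrand as its density. The HJ-Prox of Osher, Heaton and Wu Fung (2023) is $P^\delta_\phi(z)=\mathbb E Y$. We write $P^0_\phi=\operatorname{prox}_{t\phi}$. To minimize $f+g+h$, HJ-DYS iterates

$$p_k=P_f^{\delta_k}(z_k),\quad z_k'=2p_k-z_k-t\nabla h(p_k),\quad q_k=P_g^{\delta_k}(z'_k),\quad z_{k+1}=z_k+q_k-p_k. \tag{1}$$

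Its multiplier is $v_k=(z_k-p_k)/t$. Taking $h=0$ gives DRS, $f=0$ gives PGD, and $f=h=0$ gives PPM.

### 2.1 Smoothing without Summable Errors

Naldi et al. (2026) analyze HJ-PPM at fixed $\delta$. They obtain polynomial batches, but their limit solves a smoothed problem. Lauga and Vaiter (2026) allow nonsummable errors in splitting and reach approximate solutions when one term is strongly convex. HJ-Prox is also a posterior-mean denoiser, and decreasing noise levels are studied by Pesme et al. (2025) and Hurault (2026). To our knowledge, no earlier work determines which solution (1) selects.

Several older ideas inform the answer.

- Slowly vanishing penalties select solutions (Attouch and Cominetti, 1996).
- The exponential penalty for linear programs leads to a lexicographic center (Cominetti and San Martín, 1994), akin to the nucleolus (Schmeidler, 1969). Baillon and Cominetti (2001) prove convergence of its gradient flow. These are the closest analogues of Theorem 3.6.
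- Series of the form $\sum e^{-a/\delta_k}$ govern simulated annealing (Hajek, 1988).
- At small times, maxima of the heat flow of a body approach its incenters (Karp and Peyerimhoff, 2007).
- Viscous smoothing favors flat minima (Chaudhari et al., 2018).

## 3. Solution Selection in HJ-Prox-based Splitting

All proofs are in the appendices.

### 3.1 Existing Results

**Theorem 3.1** (Darbon and Langlois, 2021; Di et al., 2026, Appendices A and B). *Let $\phi:\mathbb R^n\to\mathbb R$ be convex.*

*(a) $\mathbb E\|Y-P_\phi^0(z)\|^2\le nt\delta$.*

*(b) $\log Z^\delta_\phi$ is concave, and $P_\phi^\delta(z)=z+t\delta\nabla\log Z_\phi^\delta(z)=z-t\,\mathbb E\nabla\phi(Y)$ is firmly nonexpansive.*

*(c) $\mathbb E\langle\nabla\phi(Y)+(Y-z)/t,\,Y-y_0\rangle=n\delta$ for every $y_0$.*

*(d) Let $\phi$ be $L$-Lipschitz, $J_\star=e^{2L^2t/\delta}$ and $M_\star=nt\delta+(2\sqrt{nt\delta}+3Lt)^2$. The self-normalized estimator with $N\ge8J_\star/\alpha$ samples from $\mathcal N(z,t\delta I)$ is within $\sqrt{8J_\star M_\star/(\alpha N)}$ of $P^\delta_\phi(z)$ with probability at least $1-\alpha$.*

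### 3.2 Convergence Analysis

The following assumption holds throughout.

**Assumption 3.2.** The functions $f,g,h:\mathbb R^n\to\mathbb R$ are convex, $\nabla h$ is $L'$-Lipschitz, and $tL'<2$. The set $S=\arg\min(f+g+h)$ is nonempty. The parameters $\delta_k>0$ tend to $0$, not necessarily monotonically.

For $x\in S$, put $u(v)=-v-\nabla h(x)$ and define the dual solution set

$$D=\{v\in\partial f(x):u(v)\in\partial g(x)\}.$$

Neither depends on $x$ (Lemma A.1). For a convex set $C$, we write $\operatorname{ri}C$ for its relative interior and $\operatorname{lin}C=\operatorname{span}(C-C)$.

**Theorem 3.3 (Exact Threshold).**

*(a) If $\sum\delta_k<\infty$, then $(p_k,v_k)$ converges to a point of $S\times D$.*

*(b) If $S$ is bounded, then $\operatorname{dist}((p_k,v_k),S\times D)\to0$.*

*(c) If $\sum\delta_k=\infty$, there is a coercive Lipschitz convex function on $\mathbb R^2$ for which HJ-PPM, started at the origin, does not converge.*

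Convergence past the threshold therefore requires structure. For a compact convex set $\Delta$ and $v\in\operatorname{ri}\Delta$, let

$$B_\Delta(v)=\log\operatorname{vol}\{\eta\in\operatorname{lin}\Delta:\langle a-v,\eta\rangle\le1\text{ for all }a\in\Delta\},$$

with $B_\Delta=0$ if $\Delta$ is a point. This is the universal barrier of Nesterov and Nemirovskii (1994), and its minimizer is the Santaló point of $\Delta$. Let $\Delta_f$ and $\Delta_g$ be the smallest faces of $\partial f(x)$ and $\partial g(x)$ containing $D$ and $u(D)$, respectively. They too are independent of $x\in S$.

**Theorem 3.4 (Selection of the Multiplier).** *Let $S$ be bounded. Let each of $f$ and $g$ be a finite sum of convex functions with Lipschitz gradient, maxima of finitely many affine functions, and Euclidean norms $\|My-b\|$. Then*

$$B(v)=B_{\Delta_f}(v)+B_{\Delta_g}(u(v))$$

*has a unique minimizer $v^\circ$ on $\operatorname{ri}D$. If $\sum\delta_k=\infty$, then $v_k\to v^\circ$ from every initial point.*

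A curved regularizer selects the primal solution on the same time scale.

**Theorem 3.5 (Sparse Group LASSO).** *Let $f=\mu\|\cdot\|_1$ with $\mu\ge0$, and $h(x)=\frac12\|Xx-b\|^2$. Let $g(x)=\lambda\sum_l\|x_l\|$, where $\lambda>0$ and the blocks $x_l$ partition the coordinates and have sizes $d_l\ge2$. Suppose some $(x,v)\in S\times D$ has $v\in\operatorname{ri}\partial f(x)$ and $u(v)\in\operatorname{ri}\partial g(x)$. If $\sum\delta_k=\infty$, then from every initial point $p_k$ converges to the unique minimizer over $S$ of*

$$\mathcal E(x)=\frac t2\sum_{l\in\mathcal A}(d_l-1)\log\Big(1+\frac{t\lambda}{\|x_l\|}\Big),$$

*where $\mathcal A$ is the set of blocks that do not vanish identically on $S$.*

Polyhedral regularizers behave differently. Call the problem *polyhedral* if:

- each of $f,g$ has the form $\frac12\langle Qy,y\rangle+\max_j\ell_j(y)$, with $Q\succeq0$ and finitely many affine pieces $\ell_j$;
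- $h(y)=\mathcal L(Xy)$ with $\mathcal L$ strictly convex ($X=0$ is allowed);
- $S$ is bounded.

Discard redundant pieces, so that the pieces of each function are distinct and each is maximal on a closed cell $C_j$ with nonempty interior. For a piece of $f$ and $x\in S$, define

$$a_j=\nabla\ell_j-v^\circ,\qquad I_j(x)=\min_{y\in C_j}\Big\{f(y)-f(x)-\langle v^\circ,y-x\rangle+\frac{\|y-x\|^2}{2t}\Big\}.$$

For a piece of $g$, use $g$ and $u^\circ=u(v^\circ)$. A piece is *flat along* a subspace $V$ if $a_j\perp V$.

Start from $S_0=S$ and $c_0=0$. While $S_m$ is not a point, put $V_m=\operatorname{lin}S_m$ and

$$r_m=\min\{I_j: j\text{ is not flat along }V_m\},\qquad c_{m+1}=\max_{S_m}r_m,\qquad S_{m+1}=\arg\max_{S_m}r_m.$$

By Lemma D.1, the $c_m$ increase strictly and the process ends at a point $S_{m^*}=\{x^\circ\}$. Define

$$S(c)=\{x\in S_m:r_m(x)\ge c\}\ \text{ for }c_m\le c<c_{m+1},\qquad S(c)=\{x^\circ\}\ \text{ for }c\ge c_{m^*}.$$

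**Theorem 3.6 (Polyhedral Problems).** *For a polyhedral problem, $(p_k,v_k)$ converges for every schedule $\delta_k\to0$. Let*

$$c=\inf\Big\{a>0:\sum_ke^{-a/\delta_k}<\infty\Big\}\in[0,\infty].$$

*The closure of the set of limits of $p_k$, over all initial points and initial indices, is exactly $S(c)$. If $f,g$ are Lipschitz and $tL'<1$, this also holds with the initial index fixed at $0$.*

Power laws have $c=0$, and $\delta_k=a/\log(k+2)$ has $c=a$.

**Corollary 3.7 (LASSO).** *For HJ-PGD on $\frac12\|Xx-b\|^2+\lambda\|x\|_1$ with $\lambda>0$, the point $x^\circ$ is the solution whose magnitudes $|x_i|$, sorted increasingly, are lexicographically largest. Moreover,*

$$S(c)=\big\{x\in S:\ |x_i|\ge\min(|x_i^\circ|,\sqrt{2tc})\text{ for all }i\big\}.$$

### 3.3 Why Slow Schedules?

**Corollary 3.8 (Monte Carlo HJ-Prox).** *Let $f,g$ be $L$-Lipschitz, and run (1) with estimators that use $N_k$ fresh samples.*

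*(a) If $N_k\ge k^4e^{2L^2t/\delta_k}$, then Theorems 3.3(a,b), 3.4 and 3.5 hold almost surely. For polyhedral problems, $(p_k,v_k)$ converges almost surely and $\lim p_k\in S(c)$.*

*(b) Suppose $N_k$ grows at most polynomially and, with positive probability, $(p_k,v_k)\to(x,v)\in S\times D$ with $(v,u(v))\ne0$. Then $\liminf\delta_k\log k>0$.*

For instance, $\delta_k=2L^2t/\log(k+2)$ permits $N_k=O(k^5)$, whereas the fixed-step guarantees of Di et al. need at least exponential growth. By (b), polynomial batches in (1) force $\sum\delta_k=\infty$ and $c>0$, unless both multipliers vanish. These are the conditions under which selection occurs.

### 3.4 Discussion

The error of HJ-Prox can have order $\sqrt\delta$, but its component along the solution set is smaller. Kinks push the multiplier with strength $\delta$, and curvature pushes the minimizer with strength $\delta$. A kink at a positive distance pushes with strength about $e^{-I_j/\delta}$. Each effect selects a solution when its sum over the iterations diverges.

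## 4. Examples

These examples are solved by hand.

### 4.1 LASSO

Let $X=\begin{pmatrix}1&0&1/2\\0&1&1/2\end{pmatrix}$, $b=(1+\lambda,2+\lambda)$ and $t<2/3$. Then $S=\{(1-s,2-s,2s):0\le s\le1\}$. With $\rho=\min(\sqrt{2tc},2/3)$, the set $S(c)$ is given by $\rho/2\le s\le1-\rho$.

HJ-PGD thus forgets its initial point exactly when $c\ge2/(9t)$, and it then finds $s=1/3$. This differs from both the minimum-norm solution, $s=1/2$, and the analytic center, $s=1-1/\sqrt3$.

### 4.2 Group LASSO

Take $\mu=0$ and two blocks of sizes $2$ and $5$. Let $h=\frac12(x_{1,1}+x_{2,1}-1-\lambda)^2$ depend only on the first coordinate of each block. The solutions have block norms $\rho_1+\rho_2=1$. With $\delta_k=1/(k+1)$, the limit satisfies

$$\rho_2(\rho_2+t\lambda)=4\rho_1(\rho_1+t\lambda).$$

The larger block receives between two and four times the weight of the smaller, although its extra coordinates do not enter the loss.

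## 5. Limitations and Future Work

The results are asymptotic. Logarithmic schedules reduce the bias slowly, so Corollary 3.8 does not give a cost polynomial in the inverse accuracy. We do not treat fixed batch sizes, indicator functions or the primal–dual hybrid gradient method. Primal selection for overlapping or degenerate groups remains open, as does selection for the nuclear norm.

## 6. Conclusion

Summability of $\delta_k$ is the exact condition for HJ-Prox splitting to converge on every finite-valued convex problem. For the structured problems above, slower schedules also converge, and they favor central solutions that can be described explicitly.

## A. Proof of the Exact Threshold

Write (1) as $z_{k+1}=T_{\delta_k}z_k$, and let $A_\delta=I-T_\delta$. Then

$$A_\delta z=p-q=(z-p)+(z'-q)+t\nabla h(p). \tag{2}$$

Theorem 3.1(a) gives $\sup_z\|A_\delta z-A_0z\|=O(\sqrt\delta)$. Put $V_0=\operatorname{lin}S$, $W=\operatorname{lin}D$ and $\mathcal F=S+tD$. We write $\Pi$ for Euclidean projections.

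**Lemma A.1.** *The vector $\nabla h(x)$ and the nonempty compact convex set $D$ do not depend on $x\in S$. Moreover, $V_0\perp W$ and $\operatorname{Fix}T_0=\mathcal F$.*

*Proof.* The sum rule gives $D\neq\emptyset$. Let $v,u(v),\nabla h(x)$ be subgradients at $x\in S$. Their three subgradient inequalities at $x'\in S$ add up to an equality. Each is therefore tight, and the same vectors are subgradients at $x'$. In particular $\langle v,x'-x\rangle=f(x')-f(x)$ for all $v\in D$, so $V_0\perp W$. By (2), $A_0z=0$ exactly when $p\in S$ and $(z-p)/t\in D$. ∎

The next lemma combines the computation of Davis and Yin (2017) with approximate monotonicity, as in Solodov and Svaiter (1999).

**Lemma A.2.** *Each $T_\delta$ with $\delta\geq 0$ is nonexpansive. For $\bar z\in\mathcal F$,*

$$\|T_\delta z-\bar z\|^2\le\|z-\bar z\|^2-(1-tL'/2)\|A_\delta z\|^2+4nt\delta. \tag{3}$$

*Proof.* Let $v=(z-p)/t$, $u=(z'-q)/t$ and $\omega=\nabla h(p)$. Let dots denote differences between two evaluations, possibly with different $\delta$. From $\dot z=\dot p+t\dot v$ and $\dot A=\dot p-\dot q=t(\dot v+\dot u+\dot\omega)$ we obtain

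$$\langle\dot A,\dot z\rangle=\|\dot A\|^2+t\langle\dot v,\dot p\rangle+t\langle\dot u,\dot q\rangle+t\langle\dot\omega,\dot p-\dot A\rangle.$$

Cocoercivity of $\nabla h$ bounds the last term below by $-tL'\|\dot A\|^2/4$. For equal values of $\delta$, the two middle terms are nonnegative by Theorem 3.1(b). Hence $\|\dot z-\dot A\|\le\|\dot z\|$.

If the second evaluation is exact, then $\bar v\in\partial f(\bar p)$, and Theorem 3.1(c) gives

$$0\le\mathbb E\langle\nabla f(Y)-\bar v,Y-\bar p\rangle=n\delta+\langle\dot v,\dot p\rangle-\mathbb E\|Y-p\|^2/t.$$

Thus $\langle\dot v,\dot p\rangle\ge-n\delta$, and likewise $\langle\dot u,\dot q\rangle\ge-n\delta$. Expanding $\|\dot z-\dot A\|^2$ proves (3). ∎

**Lemma A.3 (Trapping).** *Let $R_k=I-F_k$ be nonexpansive maps of a Euclidean affine space. Let $K$ be nonempty, compact and convex, with $\sup_K\|F_k\|\to0$, and let $w_{k+1}\in\{R_kw_k\}\cup K$. Fix $\varepsilon>0$. Suppose that for large $k$,*

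$$2\langle F_k(w),w-\Pi_Kw\rangle-\|F_k(w)\|^2\ge\gamma_k\ge0\quad\text{whenever }\operatorname{dist}(w,K)=\varepsilon, \tag{4}$$

*where $\sum\gamma_k=\infty$. Then $\limsup\operatorname{dist}(w_k,K)\le\varepsilon$.*

*Proof.* Let $d_k=\operatorname{dist}(w_k,K)$. If $d_k\ge\varepsilon$, take $w$ on the segment from $\bar w=\Pi_Kw_k$ to $w_k$, at distance $\varepsilon$ from $\bar w$. Then $\Pi_Kw=\bar w$, and (4) gives $\|R_kw-\bar w\|\le\varepsilon-\gamma_k/2\varepsilon$. By nonexpansiveness, $\|R_kw_k-\bar w\|\le d_k-\gamma_k/2\varepsilon$.

So $d_k$ cannot increase while $d_k\ge\varepsilon$, and it falls below $\varepsilon$ infinitely often. We also always have $d_{k+1}\le d_k+\sup_K\|F_k\|$, which finishes the proof. ∎

**Proof of Theorem 3.3(a).** By (3), $\|z_k-\bar z\|$ converges for every $\bar z\in\mathcal F$, and $A_{\delta_k}z_k\to0$. Thus $z_k$ has a cluster point $x+tv\in\mathcal F$ and converges to it. Finally, $p_k\to P^0_f(x+tv)=x$. ∎

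**Proof of Theorem 3.3(b).** Take $K=\mathcal F$ and $F_k=A_{\delta_k}$. For $A_0$, the left side of (4) is at least $(1-tL'/2)\|A_0w\|^2$. This has a positive minimum on the compact set $\{\operatorname{dist}(\cdot,K)=\varepsilon\}$. By uniform convergence, (4) holds with a constant $\gamma_k>0$. Since $\varepsilon$ is arbitrary, $\operatorname{dist}(z_k,\mathcal F)\to0$. ∎

**Proof of Theorem 3.3(c).** For $m\ge1$, let $\beta_m=1+1/(m+1)$ and $\tau_m(s)=2+(-1)^ms$. Define

$$\phi_m(s,w)=\big(|\tau_m(s)|^{\beta_m}+|w|^{\beta_m}\big)^{1/\beta_m}-\tau_m(s),\qquad g_m=(|s|-1)_++\sum_{j\le m}b_j\phi_j,$$

with $0<b_j\le2^{-j}$ to be chosen. Each $\phi_m$ is convex, nonnegative, $3$-Lipschitz and even in $w$. The limit $g=\lim g_m$ has minimizers $[-1,1]\times\{0\}$, so it is coercive. By symmetry, the orbit of the origin under any of these functions has the form $(s_k,0)$.

Fix $|s|<1$ and substitute $y=(s+\sqrt\delta\,\xi,\delta^{1/\beta_m}\eta)$ in $Z^\delta_{g_m}(s,0)$. Since $\beta_m<\beta_j<2$ for $j<m$, the negative exponent converges pointwise to

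$$\frac{\xi^2}{2t}+\frac{b_m|\eta|^{\beta_m}}{\beta_m\tau_m(s)^{\beta_m-1}}.$$

Convex functions with a finite coercive limit eventually share a lower bound $\gamma\|\cdot\|-C$ with $\gamma>0$. Dominated convergence therefore gives

$$\delta^{-1/2-1/\beta_m}Z_{g_m}^\delta(s,0)\to C_m\tau_m(s)^{1-1/\beta_m},\qquad C_m>0.$$

The logarithms are concave in $s$, so their derivatives converge. For even $m$, concavity then gives $\partial_s\log Z^\delta_{g_m}(s,0)\ge\gamma_m>0$ for all $s\le1/2$ and all small $\delta$. Odd $m$ is symmetric. By Theorem 3.1(b) and $\sum\delta_k=\infty$, the orbit for $g_m$ satisfies $(-1)^ms_{k_m}>1/2$ at some $k_m\ge m$.

We have $0\le g(y)-g_m(y)\le3\|y\|\sum_{j>m}b_j$. By dominated convergence over the first $k_m$ steps, the strict inequality persists for $g$ whenever $\sum_{j>m}b_j\le\varepsilon_m$, for some $\varepsilon_m>0$. Choose $b_j=2^{-j}\min(1,\varepsilon_1,\dots,\varepsilon_{j-1})$ inductively. The orbit for $g$ then visits both $\{s>1/2\}$ and $\{s<-1/2\}$ infinitely often. ∎

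## B. Proof of Multiplier Selection

Let $\sigma_\Delta$ be the support function of $\Delta$, and let $E=\operatorname{lin}\Delta$. Up to a constant,

$$B_\Delta(v)=\log\int_Ee^{\langle v,\eta\rangle-\sigma_\Delta(\eta)}d\eta.$$

Its gradient and Hessian are the mean and covariance of the normalized integrand, so the Hessian is positive definite. At relative boundary points of $\Delta$ the integral is infinite. By Fatou's lemma, $B_\Delta\to\infty$ there.

**Lemma B.1.** *Let $\phi$ be a sum as in Theorem 3.4, let $\Delta$ be a face of $\partial\phi(x)$, and let $v\in\operatorname{ri}\Delta$. For any sequences $z_k\to x+tv$ and $\delta_k\to0$,*

$$\Pi_E\big(P_\phi^{\delta_k}(z_k)-x\big)/\delta_k\to\nabla B_\Delta(v).$$

*Proof.* Assume $E\ne\{0\}$. Near $x$ we have $\phi(y)=s(y)+\sum_l\sigma_{K_l}(y-x)$, where $s$ is $C^1$ and each $K_l$ is a polytope or a possibly degenerate ellipsoid. The tuples $(\xi_l)\in\prod K_l$ with $\nabla s(x)+\sum\xi_l\in\Delta$ form a face of $\prod K_l$, and hence a product of faces $\prod\Delta_l$. Thus $\Delta=\nabla s(x)+\sum\Delta_l$.

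Let $Y_k$ be the Gibbs variable at $(z_k,\delta_k)$. By Theorem 3.1, $Y_k\to x$ in $L^2$ and $\mathbb E\nabla\phi(Y_k)\to v$. Since $\nabla\phi$ grows at most linearly, every limit law of $(\nabla\sigma_{K_l}(Y_k-x))_l$ has its barycenter in the face $\prod\Delta_l$. Such a law is carried by that face. It follows that

$$\nabla\sigma_{K_l}(Y_k-x)-\nabla\sigma_{\Delta_l}(Y_k-x)\to0\quad\text{in probability}.$$

Indeed, a face of an ellipsoid is a point or the whole ellipsoid. For a polytope, the first gradient is a vertex. It lies in $\Delta_l$ with probability tending to one, and the two gradients then agree.

Put $H=\sigma_{\Delta-v}$ and $\eta_k=\Pi_E(Y_k-x)/\delta_k$. The gradient $\nabla H$ depends only on the direction of the $E$-component of its argument. Therefore

$$G_k:=\nabla\phi(Y_k)+(Y_k-z_k)/t\quad\text{satisfies}\quad\mathbb E\|G_k-\nabla H(\eta_k)\|\to0.$$

The density $\pi_k$ of $\eta_k$ is positive and log-concave, and $-\nabla\log\pi_k(\eta)=\mathbb E[\Pi_EG_k\mid\eta_k=\eta]$. Hence $\int_E\|\nabla\pi_k+\pi_k\nabla H\|\to0$.

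Let $\pi\propto e^{-H}$ on $E$. Like every log-concave density, it satisfies a Cheeger inequality (Bobkov, 1999):

$$\int\Big|\chi-\int\chi\pi\Big|\,\pi\le C\int\|\nabla\chi\|\,\pi$$

for all integrable, locally Lipschitz $\chi$. Taking $\chi=\pi_k/\pi$ gives $\pi_k\to\pi$ in $L^1$. For log-concave densities, weak convergence to a density implies convergence of moments (Cule and Samworth, 2010, Proposition 2). Thus $\mathbb E\eta_k\to\nabla B_\Delta(v)$. ∎

**Proof of Theorem 3.4.** The function $f$ is affine on $S$. For $x'\in\operatorname{ri}S$ and $x\in S$, the set $\partial f(x')$ is therefore the face of $\partial f(x)$ exposed by $x'-x$. So $\Delta_f$ is independent of $x$, and likewise $\Delta_g$.

By minimality, $\operatorname{ri}D\subset\operatorname{ri}\Delta_f$ and $u(\operatorname{ri}D)\subset\operatorname{ri}\Delta_g$. Since $D=\Delta_f\cap u^{-1}(\Delta_g)$, Theorem 6.5 of Rockafellar (1970) gives

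$$\operatorname{ri}D=\operatorname{ri}\Delta_f\cap u^{-1}(\operatorname{ri}\Delta_g),\qquad W=\operatorname{lin}\Delta_f\cap\operatorname{lin}\Delta_g. \tag{5}$$

Thus $B$ is strictly convex and blows up at the relative boundary of $D$, so $v^\circ$ exists and is unique.

Apply Lemma B.1 to both terms of $A_\delta z=(p-x)-(q-x)$. As $\delta\to0$ and $z\to x+tv$ with $(x,v)\in S\times\operatorname{ri}D$,

$$\Pi_WA_\delta z=\delta\nabla B(v)+o(\delta). \tag{6}$$

This holds along arbitrary sequences, so it is uniform on compact sets of $(x,v)$.

Write $z_k=x_k+w_k+\zeta_k$ with $x_k\in\operatorname{aff}S$, $w_k\in t\operatorname{aff}D$ and $\zeta_k\perp V_0\oplus W$. By Theorem 3.3(b), $\operatorname{dist}(x_k,S)\to0$, $\zeta_k\to0$ and $w_k-tv_k\to0$. Moreover,

$$w_{k+1}=w_k-F_k(w_k),\qquad F_k(w)=\Pi_WA_{\delta_k}(x_k+w+\zeta_k).$$

The map $I-F_k$ is nonexpansive, because its differences are projections of differences of $T_{\delta_k}$. Take $K=\{tv^\circ\}$. For each small $\varepsilon$, strict convexity and (6) give (4) with $\gamma_k$ a positive multiple of $\delta_k$. Lemma A.3 yields $w_k\to tv^\circ$. ∎

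## C. Proof for the Sparse Group LASSO

We prove Theorem 3.5 in four steps.

**Step 1: geometry.** The hypothesis gives $\Delta_f=\partial f(x)$ and $\Delta_g=\partial g(x)$ at one solution, hence at every $x\in\operatorname{ri}S$. By (5), it therefore holds at every pair in $\operatorname{ri}S\times\operatorname{ri}D$.

Each $\|x_l\|$ is affine on $S$. So $x_l=\rho_le_l$ on $S$ for $l\in\mathcal A$, with fixed unit vectors $e_l$ and $\rho_l\ge0$. On the cone generated by the $e_l$ we have $f+g=\langle v+u(v),\cdot\rangle$, and $v+u(v)\perp\ker X$. Since $Xx$ is constant on $S$, it follows that

$$V_0=\operatorname{span}\{e_l\}\cap\ker X,\qquad S=\operatorname{aff}S\cap\{\rho_l\ge0\text{ for all }l\in\mathcal A\}.$$

Hence $\Psi(x+tv)=\mathcal E(x)+tB(v)$ has a positive definite Hessian on $\operatorname{ri}\mathcal F$ and blows up at the relative boundary. Let $z^\circ$ be its minimizer.

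**Step 2: transverse contraction.** The map $A_0$ is smooth near each $\bar z=x+tv\in\operatorname{ri}\mathcal F$. Let $\dot z$ lie in the kernel of its derivative, with dots now denoting derivatives. Then $\dot p=\dot q$ and $\dot v+\dot u+X^\top X\dot p=0$. The thresholding formulas give:

- $\dot v\in\operatorname{lin}\Delta_f$ and $\dot p\perp\operatorname{lin}\Delta_f$;
- $\dot q_l=0$ for $l\notin\mathcal A$;
- $\dot u_l=\lambda(I-e_le_l^\top)\dot q_l/\rho_l$ for $l\in\mathcal A$.

Pairing the second equation with $\dot p$ shows that $X\dot p=0$ and $\dot p_l\in\mathbb Re_l$ for $l\in\mathcal A$. Thus $\dot p\in V_0$, and $\dot v=-\dot u\in W$ by (5).

The kernel is therefore $V_0\oplus W$. Consequently $\|A_0(\bar z+\zeta)\|\ge\gamma\|\zeta\|$ for small $\zeta\perp V_0\oplus W$, with $\gamma>0$. By (3), $\|T_0(\bar z+\zeta)-\bar z\|\le\kappa\|\zeta\|$ for some $\kappa<1$, locally uniformly in $\bar z$.

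**Step 3: drift.** Consider $\phi=\lambda\|\cdot\|$ on $\mathbb R^d$. If $\|z\|<t\lambda$, then $P^0_\phi(z)=0$, and Lemma B.1 gives $P^\delta_\phi(z)=O(\delta)$.

Now let $\|z\|=\rho+t\lambda$ with $\rho>0$. By Laplace's method, $(Y-P^0_\phi(z))/\sqrt\delta$ converges, with all moments, to a centered Gaussian. Its variance in each direction orthogonal to $z$ is $(1/t+\lambda/\rho)^{-1}$. Also

$$1-\cos\angle(Y,z)=\frac{\|\Pi_{z^\perp}Y\|^2}{2\rho^2}+O\big(\|Y-P^0_\phi(z)\|^3\big).$$

By rotational symmetry, locally uniformly in $z$,

$$z-P_\phi^\delta(z)=t\lambda\,\mathbb E\frac Y{\|Y\|}=\Big(t\lambda-\frac{(d-1)t^2\lambda\,\delta}{2\rho(\rho+t\lambda)}+o(\delta)\Big)\frac z{\|z\|}. \tag{7}$$

Apply these estimates to the blocks of $g$ and, with $d=1$, to the coordinates of $f$. At $z=\bar z+\zeta$ they give $A_\delta z-A_0z=O(\delta)$. For $l\in\mathcal A$, the angle between $z'_l$ and $e_l$ is $O(\|\zeta\|+\delta)$.

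The coefficient of $\delta$ in (7) is the derivative of $\frac t2(d-1)\log(1+t\lambda/\rho)$. Project (2) onto $V_0$, where the leading terms cancel because $v+u(v)\perp V_0$ and $XV_0=0$. Adding (6) gives

$$\Pi_{V_0\oplus W}A_\delta(\bar z+\zeta)=\delta\nabla\Psi(\bar z)+o(\delta)+O(\|\zeta\|^2) \tag{8}$$

as $(\delta,\zeta)\to0$, uniformly on compact subsets of $\operatorname{ri}\mathcal F$.

**Step 4: convergence.** First start an orbit from $\bar z\in\operatorname{ri}\mathcal F$ at a large index $k_0$. Write $z_k=\bar z_k+\zeta_k$ with $\bar z_k=\Pi_{\operatorname{aff}\mathcal F}z_k$. While $\bar z_k$ stays in the compact set $\{\Psi\le\Psi(\bar z)+1\}$, Steps 2 and 3 give

$$\|\zeta_{k+1}\|^2\le\kappa\|\zeta_k\|^2+O(\delta_k^2).$$

On that set, strong convexity gives $\|\nabla\Psi\|^2\ge\gamma'(\Psi-\min\Psi)$ for some $\gamma'>0$. Put $\Lambda_k=\Psi(\bar z_k)-\min\Psi+C\|\zeta_k\|^2$ with $C$ large. Then (8) yields

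$$\Lambda_{k+1}\le(1-\gamma'\delta_k)\Lambda_k+\delta_k\epsilon_k,$$

where $\epsilon_k\to0$ as $(\delta_k,\zeta_k)\to0$. For large $k_0$ we have $\epsilon_k\le\gamma'$ throughout. So $\Lambda_k\le\max(\Lambda_{k_0},1)$, and $\bar z_k$ never leaves the set. Then $\zeta_k\to0$, and $\sum\delta_k=\infty$ forces $\Lambda_k\to0$. This orbit converges to $z^\circ$.

By Theorem 3.3(b), an arbitrary orbit has a cluster point in $\mathcal F$. Given $\varepsilon>0$, it therefore comes within $\varepsilon$ of some fixed $\bar z\in\operatorname{ri}\mathcal F$ at arbitrarily late indices. Compare it with the orbit started from $\bar z$ at such an index. Nonexpansiveness gives $\limsup\|z_k-z^\circ\|\le\varepsilon$. ∎

## D. Proofs for Polyhedral Problems

Every convex summand of the objective is affine on $S$. Hence $X$ and both matrices $Q$ vanish on $V_0$. In particular $\nabla h\perp V_0$ everywhere, and $v^\circ+u^\circ\perp V_0$.

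**Lemma D.1.** *Suppose $S_m$ is compact, convex and not a point.*

*(i) On $S_m$, the function $r_m$ is finite, continuous and at least $c_m$. Its superlevel sets are convex, and it has no local minimum in $\operatorname{ri}S_m$. Hence $c_{m+1}>c_m$, and $S_{m+1}$ is compact, convex and of smaller dimension.*

*(ii) If $x\in S_m$ and $r_m(x)>c_m$, then $x\in\operatorname{ri}S_m$.*

*Proof.* (i) Let $V=V_m$. Some piece is not flat along $V$, since otherwise the objective would be $V$-invariant and $S$ unbounded. Each $I_j$ is nonnegative, and is continuous because it is a Moreau envelope up to a constant. For $m\ge1$, we have $r_m\ge r_{m-1}$ because $V_m\subset V_{m-1}$.

We now treat the pieces of $f$; those of $g$ are identical. Let $f_V$ be $f$ with its nonflat pieces deleted. A piece active at a point of $\operatorname{ri}S_m$ is active on all of $S_m$, and so is flat. Thus $f_V=f$ near $\operatorname{ri}S_m$. By continuity, $f_V=f$ and $v^\circ\in\partial f_V$ on $S_m$.

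Since $f_V-\langle v^\circ,\cdot\rangle$ is $V$-invariant, the function

$$\Theta(e)=f_V(x+e)-f_V(x)-\langle v^\circ,e\rangle+\|e\|^2/2t$$

does not depend on $x\in S_m$. It is strongly convex with minimum $\Theta(0)=0$. For nonflat $j$, put

$$b_j=\ell_j-\max_{i\text{ flat}}\ell_i,\qquad\tilde I_j(x)=\min\{\Theta(e):b_j(x+e)\ge0\}.$$

Note that $b_j\le0$ on $S_m$. Since $C_j\subset\{b_j\ge0\}$ and $f_V\le f$, we have $\tilde I_j\le I_j$.

Conversely, suppose $b_j(x+e)\ge0$. Let $y$ be the first point of the segment from $x$ to $x+e$ at which $\max_ib_i=0$. Then $y$ lies in a nonflat cell, $f(y)=f_V(y)$, and $\Theta(y-x)\le\Theta(e)$. Therefore

$$\min_j\tilde I_j=\min_jI_j=:r^f\quad\text{on }S_m, \tag{9}$$

where both minima run over the nonflat pieces of $f$.

For $e'\in V$ we have $b_j(y+e')=b_j(y)+\langle a_j,e'\rangle$. So $\tilde I_j(x)$ depends only on $\langle a_j,x\rangle$. It is strictly decreasing in this quantity. To see this, let $x,x'\in S_m$ with $\langle a_j,x'-x\rangle>0$, and let $e$ be optimal for $x$. Then $b_j(x'+e)>0\ge b_j(x')$, so $e\neq0$ and $\theta e$ is feasible for $x'$ for some $\theta\in(0,1)$.

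Thus $r_m$ is a minimum of strictly decreasing functions of linear forms, none of them constant on $S_m$. This gives the remaining claims of (i).

(ii) If $r_0(x)>0$, no nonflat piece is active at $x$. The objective is then $V_0$-invariant near $x$, so $x\in\operatorname{ri}S$.

For $m\ge1$, we have $r_{m-1}(x)=c_m>c_{m-1}$, so $x\in\operatorname{ri}S_{m-1}$ by induction. Take $x'\in x+V_m$ close to $x$, and a piece $j$ that is not flat along $V_{m-1}$. If $j$ is not flat along $V_m$, then $I_j(x')>c_m$ by continuity. Otherwise, with $\tilde I_j$ from stage $m-1$,

$$I_j(x')\ge\tilde I_j(x')=\tilde I_j(x)\ge c_m.$$

Hence $x'\in S_m$. ∎

**Lemma D.2.** *Take any sequences $\delta_k\to0$ and $z_k\to x+tv^\circ$ with $x\in S_m$. Put $F_k=\Pi_{V_m}A_{\delta_k}z_k$. Then*

$$\|F_k\|\le e^{-(r_m(x)-o(1))/\delta_k}.$$

*If $e_k\in V_m$ tends to $e$, with $x+e\in S_m$ and $r_m(x+e)>r_m(x)$, then*

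$$-\langle F_k,e_k\rangle\ge e^{-(r_m(x)+o(1))/\delta_k}.$$

*Proof.* Let $V=V_m$. We have $z'_k\to x+tu^\circ$, and (2) gives

$$F_k=\Pi_V(z_k-p_k-tv^\circ)+\Pi_V(z_k'-q_k-tu^\circ).$$

By Theorem 3.1(b), the first term equals $t\sum_j\mathbb P(Y_k\in C_j)\Pi_Va_j$. Laplace's principle gives $\delta_k\log\mathbb P(Y_k\in C_j)\to-I_j(x)$. The second term is analogous, and the upper bound follows.

For the lower bound, let $\Phi_k^f=\log(Z^{\delta_k}_{f_V}/Z_f^{\delta_k})\ge0$. Along $V$, the function $\log Z_{f_V}^{\delta_k}$ is affine with slope $-v^\circ/\delta_k$. Hence $\Phi_k^f$ is convex along $V$, and the first term of $F_k$ is $t\delta_k\Pi_V\nabla\Phi^f_k(z_k)$. Define $\Phi^g_k$ in the same way. Convexity gives

$$-\langle F_k,e_k\rangle\ge t\delta_k\big[\Phi_k^f(z_k)+\Phi_k^g(z_k')-\Phi_k^f(z_k+e_k)-\Phi_k^g(z_k'+e_k)\big]. \tag{10}$$

The difference $Z^{\delta_k}_{f_V}-Z^{\delta_k}_f$ is an integral over the open set $O=\{f>f_V\}$. Its integrand is that of $Z^{\delta_k}_{f_V}$ times $1-e^{-(f-f_V)/\delta_k}$. This factor lies in $[0,1]$ and tends to $1$ locally uniformly on $O$.

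Taking unions over nonflat $j$, we have $\bigcup\operatorname{int}C_j\subset O\subset\bigcup\{b_j\ge0\}$. So (9) gives $\inf_{y\in O}\Theta(y-x)=r^f(x)$. Laplace's principle now yields

$$\delta_k\log\big(e^{\Phi_k^f(z_k)}-1\big)\to-r^f(x)\le0.$$

Since $\frac12\min(s,1)\le\log(1+s)\le s$ for $s\ge0$, also $\delta_k\log\Phi^f_k(z_k)\to-r^f(x)$. If $f$ has no nonflat piece, read $\Phi^f_k=0$ and $r^f=\infty$.

The same argument applies to the other three terms of (10). The positive terms decay with exponent $r_m(x)$, and the negative terms with the larger exponent $r_m(x+e)$. ∎

**Proof of Theorem 3.6.** If $\sum\delta_k<\infty$, then $c=0$, $S(c)=S$, and Theorem 3.3(a) gives convergence. By (3), an orbit started late at a point of $\mathcal F$ stays arbitrarily close to it. This settles the summable case, so assume $\sum\delta_k=\infty$.

*Convergence.* Suppose inductively that $c\ge c_m$ and

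$$\operatorname{dist}(z_k,S_m+tv^\circ)\to0. \tag{11}$$

Theorems 3.3(b) and 3.4 give this for $m=0$. If $S_m$ is a point, we are done. Otherwise write $z_k=w_k+tv^\circ+\zeta_k$, with $w_k\in\operatorname{aff}S_m$ and $\zeta_k\perp V_m$. Then $\zeta_k\to0$, and $w_k$ evolves under the nonexpansive maps $I-F_k$, where

$$F_k(w)=\Pi_{V_m}A_{\delta_k}(w+tv^\circ+\zeta_k).$$

Let $c'=\min(c,c_{m+1})$ and $K=\{x\in S_m:r_m(x)\ge c'\}$. We claim that $\operatorname{dist}(w_k,K)\to0$. If $c=c_m$, then $K=S_m$ and the claim is (11).

If $c>c_m$, then $K\subset\operatorname{ri}S_m$ by Lemma D.1(ii). For small $\varepsilon$, the points of $\operatorname{aff}S_m$ at distance $\varepsilon$ from $K$ lie in $S_m$ and satisfy $0<r_m<a$, for some $a<c'$. Apply Lemma D.2 along convergent sequences of such points $w$, with $e=\Pi_Kw-w$. The term $\|F_k\|^2$ is negligible, because its exponent is at least $2r_m(w)$. By compactness, (4) holds with $\gamma_k=e^{-a/\delta_k}$. This series diverges because $a<c$, so Lemma A.3 proves the claim.

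If $c\ge c_{m+1}$, then $K=S_{m+1}$ and the induction continues. Otherwise $K=S(c)$, and $U=\{x\in S_m:r_m(x)>c\}$ is nonempty and open in $\operatorname{aff}S_m$. For $x\in U$, Lemma D.2 gives $\sum\|F_k(x)\|<\infty$, and

$$\|w_{k+1}-x\|\le\|w_k-x\|+\|F_k(x)\|. \tag{12}$$

Thus $\|w_k-x\|$ converges for all $x\in U$. Any two cluster points of $w_k$ are equidistant from every point of an open set, so they coincide. Hence $z_k$ converges, and $\lim p_k\in S(c)$.

*Density of the limits.* We may assume $c_m\le c<c_{m+1}$. By Lemma D.1(i), $\operatorname{ri}S(c)\subset U$, so $U$ is dense in $S(c)$. Fix $x\in U$, and start an orbit from $x+tv^\circ$ at index $k_0$.

We claim that $\sup_{k\ge k_0}\|\zeta_k\|\to0$ as $k_0\to\infty$. If not, we can concatenate finite pieces of such orbits into one sequence that violates (11). This sequence follows (1) except for resets to $x+tv^\circ$. However, (11) was proved by successive applications of Lemma A.3, and in each of them a reset lands in $K$, which the lemma permits. So (11) holds for the concatenated sequence, a contradiction.

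Choose $c<a<r_m(x)$. By the claim and Lemma D.2, once $k_0$ is large we have $\|F_k(x)\|\le e^{-a/\delta_k}$ for all $k\ge k_0$. By (12), the limit of $p_k$ is within $\sum_{k\ge k_0}e^{-a/\delta_k}$ of $x$. This bound tends to $0$ as $k_0\to\infty$.

*Initial index.* If $f,g$ are Lipschitz, (2) gives $\|A_\delta z\|\le tL'\|z\|+C$. When $tL'<1$, Brouwer's theorem applied to $z\mapsto y+A_\delta z$ shows that $T_\delta$ is onto. For any schedule, every orbit then extends backward to index $0$. ∎

**Proof of Corollary 3.7.** Here $f=0$. The cells of $g$ are orthants, with slopes $s\in\{\pm\lambda\}^n$. Minimizing coordinatewise gives

$$I_s(x)=\sum_{i:\,s_i\ne u^\circ_i}x_i^2/2t.$$

Let $\mathcal N_m$ be the set of coordinates that are not constant on $S_m$. For these, $|u_i^\circ|=\lambda$. A nonflat slope differs from $u^\circ$ at some $i\in\mathcal N_m$. Conversely, given $i\in\mathcal N_m$, take $s_i=-u^\circ_i$, and $s_j=u^\circ_j$ at every other $j$ with $|u_j^\circ|=\lambda$. The remaining coordinates vanish on $S$, so this slope is nonflat and $I_s(x)=x_i^2/2t$. Hence

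$$r_m(x)=\min_{i\in\mathcal N_m}x_i^2/2t.$$

Each stage therefore maximizes the smallest magnitude not yet fixed, which is lexicographic maximization.

For $i\in\mathcal N_m$ we have $|x_i^\circ|\ge\sqrt{2tc_{m+1}}$. For $i\notin\mathcal N_m$, we have $x_i=x_i^\circ$ on $S_m$. The stated inequalities therefore hold on $S(c)$. Conversely, they place $x$ successively in every $S_m$ with $c_m\le c$, and then in $S(c)$. ∎

## E. Proof of the Monte Carlo Results

**Proof of Corollary 3.8.** (a) Apply Theorem 3.1(d) conditionally on the past, with $\alpha_k=k^{-3/2}$. By the Borel–Cantelli lemma, both sampling errors are almost surely $O(k^{-5/4})$. Hence $z_{k+1}=T_{\delta_k}z_k+e_k$ with $\sum\|e_k\|<\infty$.

By nonexpansiveness, the sampled orbit stays within $\sum_{k\ge k_0}\|e_k\|$ of the exact orbit started from $z_{k_0}$. Letting $k_0\to\infty$ transfers the Cauchy property from exact orbits to the sampled one. It likewise transfers convergence in distance to any closed set.

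(b) The estimator lies in the convex hull of its samples. It therefore moves its input by at most $\sqrt{t\delta_k}\max_{i\le N_k}\|\xi_i\|$, where the $\xi_i$ are standard Gaussian. If $N_k\le k^a$ for large $k$, Gaussian tails and Borel–Cantelli give $\max_i\|\xi_i\|^2\le(2a+3)\log k$ eventually, almost surely.

On the convergence event, $z_k-p_k\to tv$ and $z'_k-q_k\to tu(v)$. Therefore

$$\liminf_k\delta_k\log k\ge\frac{t\max(\|v\|,\|u(v)\|)^2}{2a+3}>0.\qquad∎$$
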